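# Adaptive Filters Can Have Unit Gain in Every ℓ^p, 1 < p < ∞

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassibi, Sayed and Kailath proved that the least possible energy gain from disturbances to prediction errors in linear adaptive filtering is one, and that LMS attains it. We extend their theorem from energy to the $\ell^p$ norm for every $1<p<\infty$. The optimal gain is again exactly one, although the worst-case gain of LMS is infinite for every $p\ne2$. A single filter attains the optimum for all $p$ in any given compact subinterval of $(1,\infty)$. We also determine, up to factors depending only on $p$, the condition that replaces the LMS learning-rate bound $\mu|h_i|^2<1$. With $n$ weights, the right side becomes $n^{1-2/p}$ for $p<2$ and $(\log en)^{-2/p}$ for $p>2$. For $p=1$ and $n\ge2$, no positive bound suffices.

## 1 Introduction

An adaptive filter receives input vectors $h_i\in\mathbb R^n$ and observations $d_i=h_i^Tw+v_i$, and must predict each uncorrupted output $h_i^Tw$ before seeing $d_i$. Neither the weight vector $w$ nor the disturbance $v$ is known. Hassibi, Sayed and Kailath [1, 2] showed that if $\mu|h_i|^2<1$, the prediction errors $e_i$ of the least-mean-squares (LMS) algorithm, started at $w_{-1}$, satisfy
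$$\sum e_i^2\le\mu^{-1}|w-w_{-1}|^2+\sum v_i^2 .$$
For exciting inputs, no filter has a smaller gain.

An energy bound does not say how the error is distributed in time. LMS can turn a long run of small disturbances into one large error, a phenomenon related to parameter drift [3]. It can also spread an initial error into a very long tail. The $\ell^p$ norms with $p>2$ detect the first effect, and those with $p<2$ detect the second. We ask whether some filter avoids amplifying disturbances in these norms as well.

Earlier extensions change other parts of the problem. The $p$-norm LMS algorithm of Kivinen, Warmuth and Hassibi [4] changes the norms on weights and inputs, and retains squared errors. The closest result we know is that of Azizan and Hassibi [5], who allow a general loss $l(v_i)$ under a convexity condition on the step size. They measure the error by the Bregman expression $l(v_i)-l(v_i+e_i)+l'(v_i+e_i)e_i$. For $l=|\cdot|^p$, this is identically $|e_i|^p$ only when $p=2$. Worst-case loss bounds such as [6] control the residual $e_i+v_i$, and passing to $e_i$ by the triangle inequality adds one to the gain. The recent horizon-free bounds for power losses in [7] concern noise-free data.

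In this paper we obtain gain exactly one for the prediction error itself, for all $1<p<\infty$, with no bound on $w$ or $v$. We also find the sharp dependence on the dimension. Among finite exponents, only $p=2$ allows a condition on $\mu$ that is independent of $n$.

## 2 Minimax Adaptive Filtering in ℓ^p

Throughout, $|\cdot|$ is the Euclidean norm and $u_1,\dots,u_n$ are the coordinate vectors.

### 2.1 Formulation of the Problem

Consider the model
$$d_i=h_i^Tw+v_i,\qquad i\ge0. \tag{1}$$
A *filter* forms a prediction $\hat z_i$ from $h_0,\dots,h_i$ and $d_0,\dots,d_{i-1}$. Its error is $e_i=h_i^Tw-\hat z_i$. For a known nonzero input, any prediction can be written as $h_i^Tw_{i-1}$, as in [1].

Fix an input sequence, an initial guess $w_{-1}$ and $\mu>0$. The *$\ell^p$ gain* of a filter is the least $\gamma$ such that, for all $N$, $w$ and $v$,
$$\sum_{i=0}^N|e_i|^p\le\gamma^p\Big(\mu^{-p/2}|w-w_{-1}|^p+\sum_{i=0}^N|v_i|^p\Big). \tag{2}$$
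For $p=2$ this is the $H^\infty$ norm used in [1].

**Problem 1 (Minimax ℓ^p Adaptive Problem)** *Find the infimum $\gamma_{opt}$ of the $\ell^p$ gain over all filters.* ■

**Definition 1 (p-Exciting Inputs)** *The inputs are $p$-exciting if $\sum_i|h_i|^p=\infty$.* ■

**Definition 2 (Unit-Gain Threshold)** *Let $\rho_n(p)$ be the supremum of those $\rho\ge0$ for which $\gamma_{opt}\le1$ holds for every input sequence in $\mathbb R^n$ with $\mu\sup_i|h_i|^2\le\rho$.* ■

### 2.2 Main Result

**Theorem 1 (Optimal ℓ^p Gain)** *Let $1<p<\infty$. If the inputs are $p$-exciting and $\mu\sup_i|h_i|^2<\rho_n(p)$, then $\gamma_{opt}=1$. Moreover $\rho_n(2)=1$ and, up to positive factors depending only on $p$,*
$$\rho_n(p)\asymp\begin{cases}n^{1-2/p},&1<p<2,\\ (\log en)^{-2/p},&2<p<\infty.\end{cases} \tag{3}$$
*For $p=1$ and $n\ge2$, the threshold is zero.* ■

The case $p=2$ is that of [1, Theorem 1]. The other cases rest on a stronger statement, in which the filter is not told the exponent.

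**Theorem 2 (One Filter for Many Norms)** *Let $1<p_0\le p_1<\infty$ and $H>0$, and put*
$$\Lambda=\begin{cases}n^{1-p_0/2},&p_0<2,\\ (\log en)^2,&p_0=2,\\ \log en,&p_0>2.\end{cases}$$
*There are a constant $C=C(p_0,p_1)\ge1$ and a filter such that, for all inputs with $|h_i|\le H$, all $N$, $w$, $v$, and all $p\in[p_0,p_1]$,*
$$\sum_{i=0}^N|e_i|^p\le C\Lambda H^p|w-w_{-1}|^p+\sum_{i=0}^N|v_i|^p. \tag{4}$$
■

For instance, take $p_0=2$, $p_1$-exciting inputs and $\mu H^2\le 1/(C\log^2en)$. The filter is then $H^\infty$ optimal, as LMS is, and it is also $\ell^p$ optimal for every $p\in[2,p_1]$.

Subtracting $h_i^Tw_{-1}$ from observations and predictions, we assume from now on that $w_{-1}=0$.

**Proof of Theorem 1:** Taking $w=0$ and $v=0$ in (2) shows that a filter of finite gain predicts zero as long as all observations are zero. For $p$-exciting inputs, some $j$ has $\sum_i|h_i^Tu_j|^p=\infty$. Choose $w=u_j$ and $v_i=-h_i^Tw$. Then $d_i=0$ and $|e_i|=|v_i|$, and letting $N\to\infty$ gives $\gamma_{opt}\ge1$. This proves the first assertion.

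Theorem 2 with $p_0=p_1=p$ gives $\rho_n(p)\ge(C\Lambda)^{-2/p}$, and the LMS inequality of [1] gives $\rho_n(2)\ge1$. Theorem 2 is proved in Section 3. The matching upper bounds on $\rho_n(p)$, including the case $p=1$, are Theorem 3 in Section 4. ■

### 2.3 Example

We check that LMS, $w_i=w_{i-1}+\mu h_i(d_i-h_i^Tw_{i-1})$, cannot serve when $p\ne2$. Let $n\ge2$ and $\mu H^2\le1$.

For $p>2$, take $w=0$. For $i<N$, let $v_i=1$ and choose $h_i$ of length $H$ orthogonal to $w_{i-1}$. Then $|w_{N-1}|=\mu H\sqrt N$. An input of length $H$ parallel to $w_{N-1}$, with $v_N=0$, now gives $|e_N|=\mu H^2\sqrt N$. The gain is at least $\mu H^2N^{1/2-1/p}$.

For $p<2$, take $w=u_1$, $v=0$ and $h_i=HN^{-1/2}u_1$. For $i<N$,
$$e_i=HN^{-1/2}(1-\mu H^2/N)^i\ge\tfrac13HN^{-1/2}.$$
The gain is at least $\frac13\sqrt\mu\,HN^{1/p-1/2}$.

In both cases the supremum of the gain over input sequences is infinite, however small $\mu$ is.

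## 3 Construction of the Filter

By rescaling we take $H=1$. In this section $C$ denotes positive constants depending only on $p_0$ and $p_1$.

We first work with a finite set $\Omega$ of pairs $(w,p)$, where $w\ne0$ and $p\in[p_0,p_1]$. In integrals over $\Omega$, both $w$ and $p$ are variables of integration. For a nonnegative measure $\nu$ on $\Omega$, set
$$L_h(c,\nu)=\int|h^Tw-c|^p\,d\nu,\qquad U_h(\nu)=\min_{c\in\mathbb R}L_h(c,\nu). \tag{5}$$
The function $U_h$ is concave and continuous. For $\nu\neq0$, strict convexity in $c$ makes the minimizer unique and continuous in $\nu$.

### 3.1 Filters from Potentials

The filter is an instance of the follow-the-regularized-leader method. The hypothesis below is an analogue, for measures, of the convexity condition in [5]. Comparing the curvature of a Bayes risk such as $U_h$ with that of an entropy is also the idea behind mixability [8].

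**Lemma 1 (Potential Criterion)** *Suppose that $\Psi$ is continuous on the probability measures on $\Omega$, that $0\le\Psi(\nu)\le K\int|w|^pd\nu$, and that $\Psi-U_h$ is concave whenever $|h|\le1$. Then some filter satisfies*
$$\sum_{i=0}^N|e_i|^p\le K|w|^p+\sum_{i=0}^N|v_i|^p \tag{6}$$
*for all data with $|h_i|\le1$, all $N$ and all $(w,p)\in\Omega$.*

**Proof:** Define
$$V_i(\nu)=\Psi(\nu)-K\int|w|^pd\nu+\sum_{j=0}^i\big[L_{h_j}(\hat z_j,\nu)-L_{h_j}(d_j,\nu)\big].$$
At time $i$, choose a probability measure $\nu$ maximizing $V_{i-1}$, and let $\hat z_i$ minimize $L_{h_i}(\cdot,\nu)$.

Put $g=L_{h_i}(\hat z_i,\cdot)-U_{h_i}$. Then $V_i\le V_{i-1}+g$, the right side is concave, and $g(\nu)=0$. Given another probability measure $\nu'$, let $\nu_t=(1-t)\nu+t\nu'$, and let $c_t$ minimize $L_{h_i}(\cdot,\nu_t)$. Since $\hat z_i$ is optimal for $\nu$ and $c_t\to\hat z_i$ as $t\downarrow0$,
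$$0\le g(\nu_t)\le t\big[L_{h_i}(\hat z_i,\nu')-L_{h_i}(c_t,\nu')\big]=o(t).$$
Thus $(V_{i-1}+g)(\nu_t)\le V_{i-1}(\nu)+o(t)$. Concavity gives $(V_{i-1}+g)(\nu')\le V_{i-1}(\nu)$.

It follows that $\max V_i\le\max V_{i-1}\le\dots\le\max V_{-1}\le0$. Evaluating $V_N$ at a point mass and using $\Psi\ge0$ gives (6). ■

If $p=2$, $K=1$, all $w$ are allowed and $\Psi$ is the variance of $w$, the maximizing measure has mean $\sum_j h_j(d_j-\hat z_j)$. The construction is then exactly LMS.

To verify concavity we use the following notation. Fix a measure $\nu$ with all masses positive and a real function $f$ on $\Omega$. Put $\nu_t=(1+tf)\nu$ and, for concave $G$,
$$\mathcal CG=\liminf_{t\to0}\frac{2G(\nu)-G(\nu_t)-G(\nu_{-t})}{t^2}\ge0.$$
This curvature is superadditive over sums and, by Fatou's lemma, over integrals.

### 3.2 A Potential for Bounded Weights

We use the von Neumann entropy of Gaussian kernel features, a quantity studied by Bach [9]. The next lemma is a form of the quantum Cramér–Rao inequality; see [10]. We include its proof.

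Let $\xi$ assign to each point of a finite set a unit vector in a real Hilbert space. For a measure $\sigma$ on that set, with total mass $|\sigma|$, define
$$\Gamma=\int\xi\xi^Td\sigma,\qquad S(\sigma)=|\sigma|\log|\sigma|-\operatorname{tr}\Gamma\log\Gamma .$$
The function $S$ is nonnegative and continuous. It depends on the vectors $\xi$ only through their inner products.

**Lemma 2 (Curvature of Entropy)** *The function $S$ is concave, and $S/|\sigma|$ is at most the Shannon entropy of the diagonal of $\Gamma/|\sigma|$ in any orthonormal basis. If $\sigma$ has positive masses, $\bar f$ is the $\sigma$-average of $f$, and $O$ is a symmetric operator whose domain contains the vectors $\xi$, then*
$$\Big(\int\langle\xi,O\xi\rangle(f-\bar f)\,d\sigma\Big)^2\le\mathcal CS\int|O\xi|^2d\sigma. \tag{7}$$

**Proof:** For positive masses, $S$ is smooth and homogeneous of degree one. Its Hessian therefore annihilates the direction $\sigma$, and we may assume $\bar f=0$.

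Diagonalize $\Gamma$ on the span of the $\xi$, with eigenvalues $\lambda_j>0$, and put $X=\int\xi\xi^Tf\,d\sigma$. The formula for the second derivative of a trace function gives
$$\mathcal CS=\sum_{j,k}X_{jk}^2\frac{\log\lambda_j-\log\lambda_k}{\lambda_j-\lambda_k}\ge\sum_{j,k}\frac{2X_{jk}^2}{\lambda_j+\lambda_k}.$$
Here the quotient is $1/\lambda_j$ when $\lambda_j=\lambda_k$, and the inequality compares the logarithmic and arithmetic means. This proves concavity.

The left side of (7) is $(\sum X_{jk}O_{jk})^2$, and $\sum O_{jk}^2(\lambda_j+\lambda_k)/2\le\int|O\xi|^2d\sigma$. Hence (7) follows from the Cauchy–Schwarz inequality. The comparison with the diagonal is Jensen's inequality for $-x\log x$. ■

Write $\psi_p(y)=p\,\mathrm{sgn}(y)|y|^{p-1}$. At $y=0$, interpret $|y|^{p-2}$ as $\infty$, $1$ or $0$ according as $p<2$, $p=2$ or $p>2$.

**Lemma 3 (Bounded Weights)** *On any finite set of pairs $(w,p)$ with $|w|\le1$ and $p\in[p_0,p_1]$, there is a continuous concave function $\Phi$ of nonnegative measures, with $0\le\Phi(\sigma)\le\Lambda|\sigma|$, that has the following property. Let $\sigma$ have positive masses, let $|h|\le1$ and $|c|\le1$, and put $y=h^Tw-c$. If $\int|y|^{p-2}d\sigma<\infty$, then*
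$$\Big(\int\psi_p(y)(f-\bar f)\,d\sigma\Big)^2\le C\,\mathcal C\Phi\int|y|^{p-2}d\sigma. \tag{8}$$

For $p>2$, the difficulty is that $|y|^{p-2}$ vanishes at $y=0$. We therefore need operators for which $|O\xi|^2$ vanishes there to high order.

**Proof:** *A representation of $\psi_p$.* Let $m=\lceil p_1/2\rceil$. A change of variable gives
$$\psi_p(y)=\kappa_p\int_0^\infty\beta^{-p}(\beta y)^{2m+1}e^{-\beta^2y^2}d\beta,$$
where $\kappa_p$ is positive and continuous in $p$. Let $\kappa$ be its maximum on $[p_0,p_1]$. Put $\bar\beta=\max(\beta,1)$ and
$$\theta_\beta(p)=\frac{\kappa_p}{\kappa}\begin{cases}\beta^{p_0-p},&\beta\ge1,\\ \beta^{2m+1-p},&\beta<1.\end{cases}$$
Then $0<\theta_\beta\le1$ and
$$\psi_p(y)=\kappa\int_0^\infty\bar\beta^{-p_0}\,\theta_\beta(p)\,(\bar\beta y)^{2m+1}e^{-\beta^2y^2}d\beta. \tag{9}$$

*The potential.* Define the unit vector $\phi(t)=(e^{-t^2/2}t^k/\sqrt{k!})_{k\ge0}$ in $\ell^2$. It satisfies $\langle\phi(s),\phi(t)\rangle=e^{-(s-t)^2/2}$. For $x\in\mathbb R^n$, let $\phi_n(x)=\phi(x_1)\otimes\dots\otimes\phi(x_n)$. Let $S_\beta$ be the entropy associated with the unit vectors
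$$\xi_\beta(w,p)=\big(\sqrt{\theta_\beta}\,\phi_n(\bar\beta w),\ \sqrt{1-\theta_\beta}\big),$$
and set
$$\Phi=\int_0^\infty\bar\beta^{-p_0-1}S_\beta\,d\beta .$$

*Its size.* In the coordinate basis, the diagonal of $\Gamma/|\sigma|$ is a distribution on $\{0,1,\dots\}^n$ together with one extra symbol. Conditioned on avoiding that symbol, it is a mixture of products of Poisson distributions, with expected coordinate sum at most $\bar\beta^2$. Its entropy is at most its cross-entropy against $n$ independent geometric variables of mean $\bar\beta^2/n$. Hence
$$S_\beta/|\sigma|\le\log2+n\log(1+\bar\beta^2/n)+\bar\beta^2\log(1+n/\bar\beta^2).$$
This is at most $C\bar\beta^2\log(en/\bar\beta^2)$ for $\bar\beta\le\sqrt n$, and at most $Cn\log(e\bar\beta^2/n)$ otherwise. Integration gives $\Phi\le C\Lambda|\sigma|$ in each of the three cases defining $\Lambda$. Continuity follows by dominated convergence.

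*Its curvature.* Let $P=(I-hh^T)^{1/2}$. Since $|w-w'|^2=(y-y')^2+|P(w-w')|^2$, replacing $\phi_n(\bar\beta w)$ by $\phi(\bar\beta y)\otimes\phi_n(\bar\beta Pw)$ preserves all inner products. It therefore preserves $S_\beta$.

Let $E_k$ be the matrix on $\ell^2$ with ones in positions $(k,k+1)$ and $(k+1,k)$ and zeros elsewhere. Define
$$O_\beta=\sum_{j\ge0}\Big(1-\frac{\beta^2}{\bar\beta^2}\Big)^j\frac{\sqrt{(m+j)!\,(m+j+1)!}}{2\,j!}\,E_{m+j}.$$
Only the term $j=0$ is present when $\beta\ge1$. The coefficients are at most $(m+j+1)^{m+1}$, so the series converges absolutely on each $\phi(t)$. Summing the exponential series gives
$$\langle\phi(\bar\beta y),O_\beta\phi(\bar\beta y)\rangle=(\bar\beta y)^{2m+1}e^{-\beta^2y^2}.$$
Only coordinates $k\ge m$ of $\phi$ are involved. Since $|y|\le2$, it follows that
$$|O_\beta\phi(\bar\beta y)|^2\le\begin{cases}Cy^{2m},&\beta<1,\\ C(\beta y)^{2m}(1+\beta^2y^2)e^{-\beta^2y^2},&\beta\ge1.\end{cases}$$
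For $\beta\ge1$ we have $\beta^{1-p_0}\theta_\beta\le\beta^{1-p}$. The substitution $t=\beta|y|$ therefore yields
$$\int_0^\infty\bar\beta^{1-p_0}\theta_\beta\,|O_\beta\phi(\bar\beta y)|^2d\beta\le Cy^{2m}+C|y|^{p-2}\le C|y|^{p-2}. \tag{10}$$
At $y=0$ the left side is zero.

Apply (7) with the operator $(O_\beta\otimes I)\oplus0$, and insert the result in (9). By Cauchy–Schwarz in $\beta$, the left side of (8) is at most
$$\kappa^2\Big(\int_0^\infty\bar\beta^{-p_0-1}\mathcal CS_\beta\,d\beta\Big)\Big(\int\!\!\int_0^\infty\bar\beta^{1-p_0}\theta_\beta|O_\beta\phi(\bar\beta y)|^2d\beta\,d\sigma\Big).$$
The first integral is at most $\mathcal C\Phi$, and (10) bounds the second. Dividing $\Phi$ by a constant gives the stated normalization. ■

### 3.3 Weights of Arbitrary Size

**Lemma 4 (Global Potential)** *For every finite $\Omega$, the hypotheses of Lemma 1 hold with $K=C\Lambda$.*

**Proof:** *Blocks.* A block is a subset $T\subset\Omega$ together with a radius $r$ such that $|w|\le r$ on $T$. Apply Lemma 3 to the pairs $(w/r,p)$ and the measure $\sigma=r^{p-1}\nu|_T$. This gives a concave function $\Phi_T(\nu)$ with
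$$0\le\Phi_T\le\Lambda a_T,\qquad a_T=\int_Tr^{p-1}d\nu.$$
Both are zero for an empty block.

For integers $j$ and $k$, we use the shells $T_j=\{2^{j-1}<|w|\le2^j\}$ with radius $2^j$, and the balls $B_k=\{|w|\le2^k\}$ with radius $2^k$. Write
$$a_j=a_{T_j},\qquad b_k=a_{B_k},\qquad A_k=\sum_{j>k}a_j,\qquad G_k=\Phi_{B_k}+\sqrt{b_kA_k}.$$
The function $Q(s,t)=st/(s+t)$, with $Q(0,0)=0$, is concave and nondecreasing on the nonnegative quadrant, and $Q(s,t)\le t$. Define
$$\Psi_0=\sum_j2^j\Phi_{T_j}+\sum_{i<j}2^i\sqrt{a_ia_j}+\sum_k2^kQ(G_k,\Lambda A_{k-2}). \tag{11}$$
Every term is nonnegative and concave. We have
$$2^i\sqrt{a_ia_j}\le2^{(i-j)/2}(2^ia_i+2^ja_j),\qquad \sum_k2^kA_{k-2}=4\sum_j2^ja_j.$$
Thus (11) converges uniformly on bounded sets of measures, and
$$\Psi_0\le C\Lambda\sum_j2^ja_j\le C\Lambda\int|w|^pd\nu .$$

*Reduction to a curvature bound.* Fix $|h|\le1$, a measure $\nu$ with positive masses, and a function $f$. Let $c$ minimize $L_h(\cdot,\nu)$, and put
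$$y=h^Tw-c,\qquad Z=\int\psi_p(y)f\,d\nu,\qquad D=\int|y|^{p-2}d\nu .$$
Optimality of $c$ means that
$$\int\psi_p(y)\,d\nu=0. \tag{12}$$
If $D=0$, then $y\equiv0$ and $U_h\equiv0$. Otherwise, take any finite $D'$ with $0<D'<(p_0-1)D$. For small $t$, the function $L_h(\cdot,\nu_t)$ has derivative $-tZ$ at $c$. Its second derivative is at least $D'$ almost everywhere in a fixed neighborhood of $c$, and that neighborhood contains its minimizer. Hence
$$U_h(\nu_t)\ge L_h(c,\nu_t)-t^2Z^2/(2D').$$
Since $L_h(c,\nu_t)$ is affine in $t$,
$$\limsup_{t\to0}\frac{2U_h(\nu)-U_h(\nu_t)-U_h(\nu_{-t})}{t^2}\le\frac{Z^2}{(p_0-1)D},$$
where the right side is zero if $D=\infty$.

By Schwarz's criterion, a continuous function on an interval is concave if its upper symmetric second derivative is everywhere nonpositive. It therefore suffices to prove
$$Z^2\le CD\,\mathcal C\Psi_0\qquad\text{when }0<D<\infty. \tag{13}$$
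Indeed, for $\Psi=C\Psi_0$ the function $\Psi-U_h$ is then concave on measures with positive masses, and by continuity on all nonnegative measures.

*Choice of the ball.* If $c\ne0$, choose $k$ with $2^{k-1}<|c|\le2^k$. If $c=0$, choose $k$ so that $B_k$ is empty. We claim that
$$2^k\,\mathcal CG_k\le C\,\mathcal C\Psi_0. \tag{14}$$
This is trivial if $B_k$ is empty, so suppose it is not. On $B_{k-2}$, the function $y$ has constant sign and $|y|\ge2^{k-2}$. On $T_j$ with $j\ge k-1$, we have $|y|\le3\cdot2^j$. Thus (12) gives
$$\int_{B_{k-2}}2^{k(p-1)}d\nu\le CA_{k-2}.$$
Adding the shells $T_{k-1}$ and $T_k$ gives $b_k\le CA_{k-2}$. Hence $A_{k-2}>0$ and $G_k\le C\Lambda A_{k-2}$.

At the point $(G_k,\Lambda A_{k-2})$ we therefore have $\partial Q/\partial s=t^2/(s+t)^2\ge1/C$. The function $Q$ lies below its tangent plane, and $A_{k-2}$ is linear in $\nu$. So the curvature of $Q(G_k,\Lambda A_{k-2})$ is at least $\mathcal CG_k/C$, which proves (14).

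*Terms within blocks.* The nonempty blocks among $B_k$ and $T_j$, $j>k$, partition $\Omega$, and each has radius $r\ge|c|$. For such a block put
$$M_T=\int_T\psi_p(y)\,d\nu,\qquad D_T=\int_T|y|^{p-2}d\nu,\qquad f_T=\frac1{a_T}\int_Tr^{p-1}f\,d\nu .$$
Since $|y|\le2r$ on $T$,
$$|M_T|\le C\min(a_T,\ rD_T). \tag{15}$$
After rescaling, (8) reads
$$\Big(\int_T\psi_p(y)f\,d\nu-M_Tf_T\Big)^2\le CD_T\,r\,\mathcal C\Phi_T .$$
Cauchy–Schwarz over the blocks, together with (11) and (14), gives
$$\Big(Z-\sum_TM_Tf_T\Big)^2\le CD\,\mathcal C\Psi_0. \tag{16}$$

*Terms between blocks.* Write $M_j,f_j$ for the shell quantities and $M_*,f_*$ for those of $B_k$, taking $M_*=f_*=0$ if the ball is empty. By (12), $M_*+\sum_{j>k}M_j=0$. If $A_k=0$, then $M_*=0$ and (16) is already (13). Otherwise put
$$\tilde f=\frac1{A_k}\sum_{j>k}a_jf_j,\qquad M_j'=M_j+\frac{a_j}{A_k}M_* ,$$
so that
$$\sum_TM_Tf_T=M_*(f_*-\tilde f)+\sum_{j>k}M_j'f_j. \tag{17}$$
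From (12) and (15), $|M_*|\le C\min(b_k,A_k,2^kD)$. Consequently
$$\sum M_j'=0,\qquad|M_j'|\le Ca_j,\qquad\sum2^{-j}|M_j'|\le CD .$$

If $a$ and $a'$ are positive linear functions of $\nu$ with logarithmic derivatives $g$ and $g'$ along $\nu_t$, then
$$\mathcal C\sqrt{aa'}=\tfrac14\sqrt{aa'}\,(g-g')^2. \tag{18}$$
By (18) and (14), the first term of (17) satisfies
$$M_*^2(f_*-\tilde f)^2\le CD\,2^k\sqrt{b_kA_k}\,(f_*-\tilde f)^2\le CD\,\mathcal C\Psi_0 .$$

For the second term, we may assume that some $M'_j\neq0$. Let $W$ be the sum of the positive $M_j'$. For $M_i'>0>M_j'$, put $q_{ij}=|M_i'M_j'|/W$. Then
$$\sum M_j'f_j=\sum q_{ij}(f_i-f_j),\qquad q_{ij}\le C\sqrt{a_ia_j},\qquad\sum q_{ij}2^{-\min(i,j)}\le\sum2^{-j}|M'_j|\le CD .$$
Cauchy–Schwarz and (18) give
$$\Big(\sum M_j'f_j\Big)^2\le CD\sum_{k<i<j}2^i\sqrt{a_ia_j}\,(f_i-f_j)^2\le CD\,\mathcal C\Psi_0 .$$
Together with (16) and (17), this proves (13). ■

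**Proof of Theorem 2:** Take increasing nonempty finite sets $\Omega_1\subset\Omega_2\subset\cdots$ whose union is dense in $\mathbb R^n\times[p_0,p_1]$. Lemmas 1 and 4 give a filter for each set, always with the same $K=C\Lambda$.

For any fixed history, the predictions of these filters are uniformly bounded. To see this, apply (6) to a fixed pair in $\Omega_1$, with the current disturbance set to zero. By Tychonoff's theorem, the filters have a cluster point in the topology of pointwise convergence on histories.

Each instance of (6) is a closed condition on finitely many predictions. The limiting filter therefore satisfies (6) on the union of the sets. Continuity in $(w,p)$ gives (4). ■

## 4 Necessity of the Bound on μ

**Theorem 3 (Upper Bounds on the Threshold)** *For $p\ge1$ we have $\rho_n(p)\le\min(1,n^{1-2/p})$. For $p>2$ we have $\rho_n(p)\le C_p(\log en)^{-2/p}$. For $n\ge2$ we have $\rho_n(1)=0$. These bounds hold even when only periodic input sequences, known to the filter in advance, are considered.* ■

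We use the standard device of drawing $w$ at random and revealing it gradually. Here $p$ is fixed. An *experiment* consists of a martingale $\nu_0,\nu_1,\dots$ of probability measures on a finite subset of $\mathbb R^n$, with finitely many outcomes per step, together with vectors $g_t$ of length at most one, each determined before step $t$. Its *value* is
$$\Delta=\sum_{t\ge1}E\big[U_{g_t}(\nu_{t-1})-U_{g_t}(\nu_t)\big].$$
Every term is nonnegative, by concavity.

**Lemma 5 (Experiments)** *If $\Delta>\mu^{-p/2}\int|w|^pd\nu_0$, then $\gamma_{opt}>1$ for some periodic input sequence with $|h_i|\le1$. In particular,*
$$\rho_n(p)\le\Big(\Delta^{-1}\int|w|^pd\nu_0\Big)^{2/p}.$$

**Proof:** Truncate the experiment after finitely many steps, retaining the strict inequality. Only finitely many vectors $g_t$ can then occur, and we let the inputs cycle through them. Sample a path of the experiment and draw $w$ from its last measure. The conditional law of $w$ after $t$ steps is $\nu_t$.

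During the $t$th period, reveal step $t$ at the sample whose input is $g_t$. At every sample, let $d_i$ minimize $L_{h_i}(\cdot,\nu^+)$, where $\nu^-$ and $\nu^+$ denote the conditional laws before and after that sample. For any filter,
$$E|e_i|^p\ge E\,U_{h_i}(\nu^-),\qquad E|v_i|^p=E\,U_{h_i}(\nu^+).$$
At samples where nothing is revealed, $\nu^-=\nu^+$. Therefore $E\sum|e_i|^p\ge\Delta+E\sum|v_i|^p$. The last expectation is finite and does not depend on the filter. Taking expectations in (2) bounds $\gamma$ away from one. ■

**Proof of Theorem 3:** *The bound for all $p$.* Let $w$ be uniform on $\{\pm1\}^n$, and reveal its $t$th coordinate at step $t$, with $g_t=u_t$. Each step lowers $U_{g_t}$ from one to zero. Thus $\Delta=n$, while $|w|^p=n^{p/2}$, and $\rho_n(p)\le n^{1-2/p}$. Taking $w$ uniform on $\{\pm u_1\}$ instead gives $\rho_n(p)\le1$.

*The case $p>2$.* We may assume $n\ge2$. Let $l=\lfloor\log_2n\rfloor$, and start from the uniform measure on $u_1,\dots,u_{2^l}$. We run a knockout tournament with $l$ rounds.

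A match involves two points $u,u'$, each of mass $\epsilon$. Write their masses during the match as $2\epsilon s$ and $2\epsilon(1-s)$. Starting at $1/2$, let $s$ perform a simple random walk with step $\delta$, where $1/(4\delta)$ is an integer, until it reaches $1/4$ or $3/4$. One further martingale step sends $s$ to $0$ or $1$. During the walk use
$$g=\alpha u-\alpha'u',\qquad\alpha=\tfrac12(1-s)^{1/(p-1)},\qquad\alpha'=\tfrac12s^{1/(p-1)} .$$
Both coefficients lie in $[1/8,1/2]$. Since $s\alpha^{p-1}=(1-s)\alpha'^{\,p-1}$, the minimizer before the step is $c=0$. After the step, the function to be minimized is
$$F_\pm(c)=2\epsilon\big[(s\pm\delta)|\alpha-c|^p+(1-s\mp\delta)|\alpha'+c|^p\big]+(1-2\epsilon)|c|^p .$$
The average of $F_+(0)$ and $F_-(0)$ is the value of $U_g$ before the step.

The bracket has derivative $\mp p\delta(\alpha^{p-1}+\alpha'^{\,p-1})$ at zero, and second derivative at most $p^2$ for $|c|\le1/2$. With $\tau=8^{1-p}$, Taylor's formula gives
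$$F_\pm(\pm\tau\delta/p)\le F_\pm(0)-3\epsilon\tau^2\delta^2+\delta^p\le F_\pm(0)-2\epsilon\tau^2\delta^2$$
for sufficiently small $\delta$. The last inequality is where $p>2$ is essential.

The walk lasts $1/(16\delta^2)$ steps on average, so a match contributes at least $\epsilon\tau^2/8$ to $\Delta$. A round has $1/(2\epsilon)$ matches. Hence $\Delta\ge l\tau^2/16$, while $|w|=1$, and Lemma 5 gives the bound.

*The case $p=1$.* It suffices to work in $\mathbb R^2$. Let $M=2^l$ with $l\ge4$, and let $\delta=1/(2M^2)$. Put mass $\delta$ on each grid point $(i/M,j/M)$, $0\le i,j<M$. Put masses $1/4-s\delta$ and $1/4+s\delta$ on $(-2,0)$ and $(2,0)$, respectively. Let $s$ perform a simple random walk on the integers, starting at zero and stopped at $\pm M^2/2$.

For $q\in\{2,4,\dots,M\}$, consider the input $g=\frac12(1,1/q)$. It sends the two outer points to $\pm1$ and the grid points to $(qi+j)/(2qM)\in[0,3/4]$. The integers $qi+j$ are distributed symmetrically about the half-integer $z_0=(q+1)(M-1)/2$. Each integer within $(q-1)(M-1)/2$ of $z_0$ occurs exactly $M/q$ times.

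Use this input whenever $s=xM/q$ with $x$ odd and $|x|\le qM/16$. Such an $s$ determines $q$ uniquely. At other sites use the zero input. Exactly $M^2/2+s$ grid points satisfy $qi+j<z_0+x$. The distribution function $F$ of $g^Tw$ therefore equals $1/2$ on an interval of length $1/(2qM)$.

For $p=1$ we have $U_g=\int\min(F,1-F)\,dy$. Either step of the walk lowers the integrand by $\delta$ on that interval. Elsewhere its expected change is nonpositive, by concavity. Each visit to $s$ thus contributes at least $\delta/(2qM)$.

The expected number of visits to $s$ is $M^2/2-|s|\ge M^2/4$. There are $qM/16$ sites for each of the $l$ values of $q$, so $\Delta\ge l/256$. Since $|w|\le2$ and $l$ is arbitrary, Lemma 5 gives $\rho_n(1)=0$. ■

## 5 Discussion and Conclusion

The unit gain found in [1] persists for every $1<p<\infty$, and one filter can attain it over a whole interval of exponents. What is special to energy is that the condition on $\mu$ does not involve the number of weights. The dependence is polynomial below $p=2$ and logarithmic above it, and at $p=1$ unit gain cannot be guaranteed even with two weights.

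The construction settles which gain is achievable, but it is not an efficient algorithm. It solves a concave maximization over measures at each step and then passes to a limit. We do not know whether a recursion of cost comparable to LMS attains (4). We have also not determined the best constants in (3), or whether the factor $(\log en)^2$ in Theorem 2 can be reduced to $\log en$ when $p_0=2<p_1$.

## References

[1] B. Hassibi, A. H. Sayed and T. Kailath. LMS and backpropagation are minimax filters. In *Theoretical Advances in Neural Computation and Learning*, pages 425–447. Kluwer, 1994.

[2] B. Hassibi, A. H. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 44:267–280, 1996.

[3] W. A. Sethares, D. A. Lawrence, C. R. Johnson, Jr. and R. R. Bitmead. Parameter drift in LMS adaptive filters. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 34:868–879, 1986.

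[4] J. Kivinen, M. K. Warmuth and B. Hassibi. The $p$-norm generalization of the LMS algorithm for adaptive filtering. *IEEE Trans. Signal Processing*, 54:1782–1793, 2006.

[5] N. Azizan and B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. *ICLR*, 2019. arXiv:1806.00952.

[6] N. Cesa-Bianchi, P. M. Long and M. K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 7:604–619, 1996.

[7] I. Doron-Arad, I. Mehalel and E. Mossel. Online realizable regression and applications for ReLU networks. *COLT*, 2026. arXiv:2602.19172.

[8] T. van Erven, M. D. Reid and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *J. Machine Learning Research*, 13:1639–1663, 2012.

[9] F. Bach. Information theory with kernel methods. *IEEE Trans. Information Theory*, 69:752–775, 2023.

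[10] D. Petz. *Quantum Information Theory and Quantum Statistics.* Springer, 2008.
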